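# The Exact Asymptotic Worst-Case Performance of Decentralized Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, with its exact leading constant, the best worst-case error of decentralized methods that minimize an average of $L$-smooth convex functions. The communication matrix is fixed and symmetric, with non-principal eigenvalues in $[-\lambda,\lambda]$. The worst case is taken over all numbers of agents and all dimensions, with a minimizer within distance $R$ and bounded local gradients at that minimizer. With one gradient and one communication round per iteration, and with $\lambda\in(0,1)$ fixed, the optimal error after $K\to\infty$ iterations is $(C+o(1))LR^2/K^2$, where $C$ is an explicit function of $\lambda$. It equals the centralized constant $1$ exactly when $\lambda\le 1/3$. It equals $\frac{\pi^2}{32}\frac{1+\lambda}{1-\lambda}$ when $\lambda\ge 3/5$, and further local computation then brings no improvement. The upper bound comes from a decentralized version of the optimized gradient method that transmits one vector per round. The lower bound holds for all randomized methods, with messages of any size, on networks with non-negative weights.

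## I. Introduction

We aim to find the best performance that any decentralized method can guarantee on smooth convex functions, given the spectral range of the network, and a method that achieves it.

We consider $N$ agents that exchange information with their neighbors in order to solve
$$
\min_{x\in\mathbb R^d}\ f(x)=\frac1N\sum_{i=1}^N f_i(x), \tag{1}
$$
where only agent $i$ can evaluate $f_i$.

For a single agent, the answer is known. The performance estimation problem (PEP) computes the worst case of a given method [2], [3]. It led to the optimized gradient method (OGM) [4], whose error is $(1+o(1))LR^2/K^2$. Drori then showed that no deterministic first-order method does better in high dimension [5].

Colla and Hendrickx [1] brought PEP to decentralized optimization. Their formulation bounds the error of a given method over all communication matrices with a given spectral range, and they suggest using it to design new methods. Two questions follow. What is the counterpart of OGM over such a class of matrices, and how much does the network cost?

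We answer both questions to leading order in $K$. Our contributions are as follows.

We give an explicit method that reduces to OGM when the agents are identical and the network does not restrict its steps. Its steps follow those of OGM or a sine-shaped schedule, whichever is smaller.

We prove a lower bound with the same leading constant. We first build a hard instance in which communication is an abstract operator, as in the relaxation of [1]. We then realize it on a true network, whose size grows with $K$.

The resulting constant has three regimes: one limited by gradients, one limited by communication, and one in which the two limits act in succession.

## II. Setting and main result

Let $\mathcal W(\lambda)$ be the set of symmetric matrices $W$, of any size $N$, such that $W\mathbf 1=\mathbf 1$ and all eigenvalues on $\mathbf 1^\perp$ lie in $[-\lambda,\lambda]$. As in [1], negative entries are allowed. Agents $i$ and $j$ are neighbors if $w_{ij}\neq0$.

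An *instance* consists of $N$, $d$, a matrix $W\in\mathcal W(\lambda)$ and convex functions $f_i$ with $L$-Lipschitz gradients, such that $f$ has a minimizer $x^*$ with
$$
\|x^*\|\le R,\qquad \frac1N\sum_i\|\nabla f_i(x^*)\|^2\le\zeta^2 .
$$

**Definition 1 (Methods).** In each of the $K$ iterations of a *gradient method*, every agent chooses a point from the information it holds and obtains $f_i$ and $\nabla f_i$ there. Then $m$ communication rounds take place, in which agents may send anything they know to their neighbors. The output $\hat x$ is any function of the information of all agents. The method may be randomized and may depend on $W$.

In a *proximal method*, each agent may make up to $n_K$ successive queries per iteration, where $(n_K)$ is any fixed sequence of positive integers. A query may also ask for $\operatorname{prox}_{\tau f_i}(x)=\arg\min_u\{\tau f_i(u)+\frac12\|u-x\|^2\}$, for any $\tau\ge0$.

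Let $\mathcal E_K$ be the infimum over gradient methods of the supremum over instances of $\mathbb E f(\hat x)-f(x^*)$. Define $\mathcal E_K^{\rm prox}$ in the same way for proximal methods. With $T_m$ the Chebyshev polynomial of degree $m$, set
$$
\chi=\frac{T_m(1/\lambda)+1}{T_m(1/\lambda)-1},\qquad\text{so that } \chi=\frac{1+\lambda}{1-\lambda}\ \text{ if } m=1. \tag{2}
$$

**Theorem 1 (Optimal performance).** *Fix $\lambda\in(0,1)$, an integer $m\ge1$ and $L,R,\zeta>0$. Then*
$$
\lim_{K\to\infty}K^2\mathcal E_K=C(\chi)\,LR^2,\qquad 
\lim_{K\to\infty}K^2\mathcal E_K^{\rm prox}=\frac{\pi^2\chi}{32}\,LR^2,
$$
*where*
$$
C(\chi)=\begin{cases}
1, & \chi\le2,\\[1mm]
\dfrac12\Big(\sqrt{4-\chi}+\dfrac{\sqrt\chi}{2}\arcsin\big(\tfrac\chi2-1\big)\Big)^2, & 2\le\chi\le4,\\[2mm]
\dfrac{\pi^2\chi}{32}, & \chi\ge4 .
\end{cases}
$$
*Both limits are attained by deterministic methods that make one query per iteration, communicate only by multiplying one vector per agent by $W$ in each round, and output the average of the agents' last estimates. The lower bounds remain valid if $W$ must be non-negative.*

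We will use the identity
$$
\sqrt{2C(\chi)}=\int_0^1\max\Big\{\frac1{\sqrt{2a}},\ \frac{\sqrt\chi}{2\sqrt{a(2-a)}}\Big\}\,da . \tag{3}
$$
It holds because the second term is the larger one exactly when $a>2-\chi/2$. That term alone integrates to $\pi\sqrt\chi/4$. From now on we take $L=1$; see the appendix.

The order of magnitude in Theorem 1 is known. Lower bounds for methods satisfying span conditions appear in [6]–[8]. Methods that are optimal up to constant or logarithmic factors appear in [7], [9], [10], and in [6], [11] for strongly convex functions. To our knowledge, the optimal constant for smooth convex functions was not known. Sharp analyses have addressed given methods or families of methods, through PEP [1], [15], integral quadratic constraints [12], or the exact study of gradient tracking [13].

Our proofs use several existing ideas. The method combines the momentum of OGM, an over-relaxed primal-dual step in the style of [14], and Chebyshev gossip as in [6]. The first phase of the hard instance is a variant of Drori's [5]. The networks combine random Cayley graphs [16] with the zig-zag product [17]; expanders are used for a different decentralized lower bound in [18]. Randomized methods are handled with random rotations, as in [19], [20].

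## III. A decentralized optimized gradient method

We stack local variables as $x=(x_1,\dots,x_N)$ and use the scalar product $\langle x,y\rangle=\frac1N\sum_i x_i^Ty_i$. We identify $\mathbb R^d$ with the stacked vectors whose blocks are equal. Each $x$ splits into its average $\bar x$ and its *centered* part $x_\perp=x-\bar x$.

The function $F(x)=\frac1N\sum_i f_i(x_i)$ is convex and $1$-smooth, with gradient $(\nabla f_i(x_i))_i$. The vector $y^*=\nabla F(x^*)$ is centered. In $m$ rounds the agents can apply
$$
M=\frac{T_m(1/\lambda)I-T_m(W/\lambda)}{T_m(1/\lambda)+1}.
$$
This operator vanishes on averages. On centered vectors it is invertible, with
$$
I\preceq M^{-1}\preceq\chi I. \tag{4}
$$

### A. The method

Choose $\beta\ge2$, set $\nu=6\beta\chi$, and choose a target weight $A\ge\nu$. For $\alpha\in[0,A]$, let
$$
\Omega(\alpha)=A-\frac{(A-\alpha)^2}{A+\nu},\qquad \Theta_g(\alpha)=\frac{1+\sqrt{1+2\alpha}}2 ,
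$$
and let $\Theta_c(\alpha)$ be the positive root of
$$
\theta(\theta+\beta)=(1-1/\beta)\,\Omega(\alpha)/\chi .
$$
These are the largest steps allowed by the gradient evaluations and by the communications, respectively. Set $\Theta=\min\{\Theta_g,\Theta_c\}$, $A_0=0$, $\theta_1=1$ and
$$
A_k=A_{k-1}+2\theta_k,\qquad \theta_{k+1}=\Theta(A_k).
$$
We stop at the first index $K$ such that $A_K\ge A$. For $1\le k<K$, let
$$
c_k=\frac{A-A_k}{A+\nu},\qquad c_k'=c_k+\frac{\beta}{A+\nu},\qquad 
\omega_{k+1}=\frac{\Omega(A_k)+\beta(\theta_{k+1}-c_k)}{\chi},
$$
and let $\omega_1=0$.

The function $\Omega$ is increasing and $\Omega(0)\ge\nu/2$, which gives $\Theta_c\ge1$. Hence $\theta_k\ge1$, and the sequences $\theta_k$ and $\omega_k$ are non-decreasing. We also have $K\ge2$, $0\le c_k\le c_k'\le1$, $2\theta_k^2\le A_k$, and
$$
\omega_k\ge\frac{\beta}{\beta-1}\,\theta_k(\theta_k+\beta)\qquad(2\le k\le K). \tag{5}
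$$

The method starts from any $z^1$ and any centered $y^1$, with $r^1=y^1$ and $u^0=z^1$. Iteration $k$ begins with the local step
$$
\begin{aligned}
p^k&=z^k-r^k+\theta_ky^k,\\
x^k&=(1-1/\theta_k)\,u^{k-1}+p^k/\theta_k,\qquad g^k=\nabla F(x^k),\\
u^k&=u^{k-1}+\frac{2\theta_k^2}{A_k}\,(x^k-g^k-u^{k-1}),\\
w^k&=z^k-2\theta_k(g^k-y^k).
\end{aligned} \tag{6}
$$
If $k<K$, it continues with the consensus step
$$
\begin{aligned}
\Delta^k&=-\frac{\theta_k+\theta_{k+1}}{\omega_{k+1}}\,Mw^k,\\
y^{k+1}&=y^k+\Delta^k,\qquad r^{k+1}=r^k+c_k'\Delta^k,\qquad z^{k+1}=w^k+\beta\Delta^k .
\end{aligned} \tag{7}
$$
The output is $\bar u^K$.

The *proximal version* differs in three places. It uses $\Theta=\Theta_c$. It takes $x^k=\operatorname{prox}_{(\theta_k-1)F}(p^k)$, so that $x^k+(\theta_k-1)g^k=p^k$. It replaces $2\theta_k^2/A_k$ by $2\theta_k/A_k$ in (6). This version does not need $2\theta_k^2\le A_k$, and the other properties above still hold.

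### B. Worst-case guarantee

**Theorem 2 (Performance of the method).** *For every $W\in\mathcal W(\lambda)$ and all convex $1$-smooth $f_i$ whose average has a minimizer $x^*$, both versions satisfy*
$$
f(\bar u^K)-f(x^*)\le\frac{\|z^1-x^*\|^2+\|z^1_\perp\|^2+\nu\|y^1-y^*\|^2}{2(A-1)}, \tag{8}
$$
$$
K\le\sqrt{\frac{2\beta\,C A}{\beta-1}}+3\beta\chi\ln A, \tag{9}
$$
*where $C=C(\chi)$ for the gradient version and $C=\pi^2\chi/32$ for the proximal version.*

*Proof.* The method commutes with translations, so we assume $x^*=0$.

*Step 1: function values.* Since $F$ is convex and $1$-smooth, it is the Moreau envelope of a closed convex function $h$:
$$
F(x)=\min_u\{h(u)+\tfrac12\|x-u\|^2\},\qquad \nabla F(x)\in\partial h(x-\nabla F(x)).
$$
Let $h^*=h(-y^*)=F(0)-\frac12\|y^*\|^2$ and $v^k=p^k-\theta_kg^k$. In both versions, $A_ku^k=A_{k-1}u^{k-1}+2\theta_kv^k$. We claim that
$$
A_kh(u^k)\le A_{k-1}h(u^{k-1})+2\theta_k\big(h^*+\langle g^k,v^k+y^*\rangle\big), \tag{10}
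$$
where terms with a zero coefficient are omitted.

Put $q=x^k-g^k$, so that $g^k\in\partial h(q)$. In the gradient version, convexity and $2\theta_k^2\le A_k$ give
$$
A_kh(u^k)\le A_{k-1}h(u^{k-1})+2\theta_k\big[h(q)+(\theta_k-1)(h(q)-h(u^{k-1}))\big].
$$
We apply the subgradient inequality at $q$ to the points $-y^*$ and $u^{k-1}$, and use $\theta_kq-(\theta_k-1)u^{k-1}=v^k$. This proves (10). In the proximal version $q=v^k$, and (10) follows from convexity and the first of these two subgradient inequalities.

Define
$$
\hat y=-u^K_\perp,\qquad G=h(u^K)+\tfrac12\|\hat y\|^2-F(0).
$$
The envelope formula and the subgradient inequality at $-y^*$ give, respectively,
$$
f(\bar u^K)-f(0)\le G,\qquad \|\hat y-y^*\|^2\le2G. \tag{11}
$$
We sum (10) and use $\sum_k2\theta_k\langle\hat y,v^k+y^*\rangle=A_K(\langle\hat y,y^*\rangle-\|\hat y\|^2)$. The result is
$$
2A_KG+A_K\|\hat y-y^*\|^2\le\sum_{k=1}^K4\theta_k\langle g^k-\hat y,\,v^k+y^*\rangle. \tag{12}
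$$

*Step 2: a potential.* The vectors $\eta^k=y^k-\hat y$ and $e^k=r^k-y^*$ are centered. Let
$$
Q_k(\eta,e)=A\|\eta-e\|^2+2A_k\langle\eta,e\rangle+\nu\|e\|^2 .
$$
For $1\le k<K$, completing the square gives
$$
Q_k(\eta,e)=(A+\nu)\|e-c_k\eta\|^2+\Omega(A_k)\|\eta\|^2. \tag{13}
$$
With all vectors taken at iteration $k$, define
$$
\begin{aligned}
S_k&=\|z\|^2+2\langle z,\theta_k\eta-e\rangle+Q_{k-1}(\eta,e)-\omega_k\langle\eta,(\chi I-M^{-1})\eta\rangle,\\
S_k'&=\|w\|^2-2\langle w,\theta_k\eta+e\rangle+Q_{k}(\eta,e)-\omega_k\langle\eta,(\chi I-M^{-1})\eta\rangle .
\end{aligned}
$$
By (6), $2\theta_k(g-\hat y)=z-w+2\theta_k\eta$ and $2(v+y^*)=z+w-2e$. Moreover, $Q_k-Q_{k-1}=4\theta_k\langle\eta,e\rangle$. The $k$-th term on the right of (12) is therefore exactly $S_k-S_k'$.

*Step 3: the consensus step gives $S_{k+1}\le S_k'$.* Write $\theta=\theta_k$, $\theta'=\theta_{k+1}$, $\omega=\omega_{k+1}$, $c=c_k$ and $c'=c_k'$. By (4), replacing $\omega_k$ by $\omega$ in $S_k'$ can only decrease it. Using (7), (13) and $\omega M^{-1}\Delta=-(\theta+\theta')w_\perp$, we obtain
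$$
\begin{aligned}
S_{k+1}-S_k'\le{}&2\beta\langle w,\Delta\rangle+\beta^2\|\Delta\|^2\\
&+2(\theta+\theta')\langle w,\eta\rangle+2\beta\langle\Delta,\theta'\eta-e\rangle+2(\theta'-c')\langle w+\beta\Delta,\Delta\rangle\\
&+2\beta\langle\Delta,e-c\eta\rangle+\beta(c'-c)\|\Delta\|^2\\
&-\beta(\theta'-c)\langle\Delta,2\eta+\Delta\rangle-(\theta+\theta')\langle w,2\eta+\Delta\rangle .
\end{aligned}
$$
All terms containing $\eta$ or $e$ cancel, and the right side equals
$$
(2\beta-2c'+\theta'-\theta)\langle w,\Delta\rangle+\beta(\beta+\theta'-c')\|\Delta\|^2 .
$$
By (4), $\langle w,\Delta\rangle\le-\omega\|\Delta\|^2/(2\theta')$. The expression is thus at most $[\beta(\beta+\theta')-(\beta-1)\omega/\theta']\|\Delta\|^2$, which is non-positive by (5).

*Step 4: the end terms.* At iteration $K$, put $t=\theta_K-c_{K-1}\in[0,\theta_K]$ and $\tilde e=e-c_{K-1}\eta$. By (4) and (13),
$$
S_K'\ge\|w-\theta_K\eta-e\|^2+(A+\nu)\|\tilde e\|^2+(\omega_K-\beta t)\|\eta\|^2-\|t\eta-\tilde e\|^2 .
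$$
Since $\|t\eta-\tilde e\|^2\le\beta\|\tilde e\|^2+\frac\beta{\beta-1}t^2\|\eta\|^2$, inequality (5) gives $S_K'\ge0$. The right side of (12) is therefore at most
$$
S_1=\|z^1\|^2+2\langle z^1_\perp,y^*-\hat y\rangle+A\|\hat y-y^*\|^2+\nu\|y^1-y^*\|^2 .
$$
By (11), the second term is at most $\|z^1_\perp\|^2+2G$. Since $A_K\ge A$, this proves (8).

*Step 5: the number of iterations.* For $1\le k\le K-2$, the monotonicity of $\Theta$ gives
$$
\int_{A_k}^{A_{k+1}}\frac{d\alpha}{2\Theta(\alpha)}\ge\frac{\theta_{k+1}}{\theta_{k+2}}\ge1-\ln\frac{\theta_{k+2}}{\theta_{k+1}} .
$$
Since $\theta_K\le\sqrt A$, we get $K\le2+\frac12\ln A+\int_0^A d\alpha/(2\Theta(\alpha))$.

We have $2\Theta_g(\alpha)\ge\sqrt{2\alpha}$, and the equation defining $\Theta_c$ gives
$$
\frac1{2\Theta_c}\le\frac12\sqrt{\frac{\beta\chi}{(\beta-1)\Omega}}+\frac{\beta\chi}{\Omega}.
$$
We use $\Omega(\alpha)\ge\alpha(2-\alpha/A)$ in the first term and $\Omega(\alpha)\ge\max\{\alpha,1\}$ in the second. By (3), the integral is at most $\sqrt{2\beta CA/(\beta-1)}+\beta\chi(1+\ln A)$. As $A\ge12$, (9) follows. ∎

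### C. Proof of the upper bounds in Theorem 1

Starting from $z^1=y^1=0$, the numerator in (8) is at most $R^2+\nu\zeta^2$. A warm start of constant length makes the second term as small as we wish.

**Lemma 1 (Warm start).** *For every $\delta>0$, a number of iterations depending only on $\delta,\lambda,R,\zeta$ suffices to compute $z^1$ and a centered $y^1$ with*
$$
\|z^1-x^*\|\le R+\delta,\qquad\|z^1_\perp\|\le\delta,\qquad\|y^1-y^*\|\le\delta .
$$

*Proof.* Centralized gradient descent $\xi^{j+1}=\xi^j-\nabla f(\xi^j)$, started at $0$, satisfies $\|\xi^j-x^*\|\le R$ and
$$
\|\nabla F(\xi^n)-y^*\|^2\le2(f(\xi^n)-f(x^*))\le R^2/n .
$$
The agents run $x^{j+1}=W^t(x^j-\nabla F(x^j))$ from $0$. Both $W^t$ and $I-\nabla F$ are non-expansive, and $\|\nabla F(\xi^j)\|\le R+\zeta$. Hence $\|x^n-\xi^n\|\le n\lambda^t(R+\zeta)$.

Take $z^1=x^n$ and $y^1=(I-W^t)\nabla F(x^n)$. Then $\|y^1-y^*\|\le2\|\nabla F(x^n)-y^*\|+\lambda^t\zeta$. It suffices to choose $n$ large, and then $t$ large. ∎

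Fix $\beta$ and $\delta$. Given a total budget of $K$ iterations, (9) allows $A=(1-o(1))(1-1/\beta)K^2/(2C)$ after the warm start. By (8), the upper limit of $K^2$ times the worst-case error is at most
$$
\frac{\beta}{\beta-1}\,C\,\big((R+\delta)^2+(1+\nu)\delta^2\big).
$$
Letting $\delta\to0$ and then $\beta\to\infty$ proves both upper bounds. A diagonal choice of these parameters attains the limit. ∎

## IV. Worst-case functions and networks

The spectral constraints of [1] describe symmetric operators that fix the consensus subspace but need not have the form $W\otimes I_d$; see [15]. We build a hard instance for such an operator, and then show that a true network can reproduce it.

Fix $0<\lambda'<\lambda$ and define $s\in(0,1)$ by $\lambda'=2s/(1+s^2)$. With $\sigma=s^m$, the value of (2) at $\lambda'$ is
$$
\chi'=\Big(\frac{1+\sigma}{1-\sigma}\Big)^2 .
$$

### A. Communication as an abstract operator

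Write $K=n+J+1$, where $n\ge0$ and $J/K$ stays bounded away from zero. Gradients will limit progress during the first $n$ iterations, and communication will limit it afterwards.

**The operator.** Let $E_\perp$ have a basis $b_0,\dots,b_{mJ}$ with $\langle b_i,b_j\rangle=s^{|i-j|}$. Let $E_0$ be the orthogonal sum of a copy of this space, with basis $a_0,\dots,a_{mJ}$, and of a space with orthonormal basis $e_1,\dots,e_n,e$. Set $E=E_0\oplus E_\perp$.

Define a symmetric operator $\widehat M$ by $\widehat M=0$ on $E_0$ and $\langle b_i,\widehat Mb_j\rangle=(1-s^2)\delta_{ij}$. Its matrix in the basis $(b_j)$ is $1-s^2$ times the inverse of the Gram matrix. This matrix is tridiagonal. Its off-diagonal entries are $-s$, and its diagonal entries are $1+s^2$, except for a $1$ at each end.

By Gershgorin's theorem, the eigenvalues of this matrix lie in $[(1-s)^2,(1+s)^2]$. Hence
$$
\widehat W=I-\widehat M/(1+s^2)
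$$
is the identity on $E_0$ and has norm at most $\lambda'$ on $E_\perp$.

**The subspaces.** For $0\le j\le mJ$, let
$$
Z_j=\operatorname{span}(e_1,\dots,e_n,a_0,\dots,a_j,b_0,\dots,b_j)\cap(a_j+b_j)^\perp .
$$
Let $j<mJ$. On the span above, $\langle\cdot,a_{j+1}+b_{j+1}\rangle=s\langle\cdot,a_j+b_j\rangle$, so $Z_j\subseteq Z_{j+1}$. The space $\widehat MZ_j$ lies in $\operatorname{span}(b_0,\dots,b_{j+1})$ and is orthogonal to $b_{j+1}$. Therefore $\widehat WZ_j\subseteq Z_{j+1}$.

Define
$$
V_k=\operatorname{span}(e_1,\dots,e_k)\ \ (0\le k\le n),\qquad V_{n+1+l}=Z_{ml}\ \ (0\le l\le J),\qquad V_{K+1}=E,
$$
and let $\Pi_k$ be the orthogonal projection on $V_k$. These spaces are nested, $\widehat W$ is the identity on $V_n$, and
$$
\widehat W^{\,t}V_l\subseteq V_k\qquad\text{whenever } 0\le t\le m(k-l). \tag{14}
$$

**The vectors.** For a sequence $(Y_l)_{l=0}^J$, let $b[Y]$ be the vector of $\operatorname{span}(b_0,b_m,\dots,b_{mJ})$ with $\langle b[Y],b_{ml}\rangle=Y_l$. Define $a[Y]$ in the same way. In the Gram–Schmidt basis of $b_0,b_m,\dots,b_{mJ}$, the coordinates of $y=b[Y]$ are
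$$
Y_0,\qquad \frac{Y_l-\sigma Y_{l-1}}{\sqrt{1-\sigma^2}}\quad(1\le l\le J). \tag{15}
$$
Let $y_{>l}$ be the part of $y$ with coordinates of index larger than $l$. It is orthogonal to all $b_j$ with $j\le ml$. Consequently,
$$
\Pi_{n+1+l}\,y=y-y_{>l}-\tfrac12Y_l(a_{ml}+b_{ml}). \tag{16}
$$

Fix $0<\vartheta_-<\vartheta_+<\pi/2$. Set $\varphi=\vartheta_+-\vartheta_-$, $\vartheta_l=\vartheta_-+l\varphi/J$ and $\rho=(\sqrt{\chi'}\,\varphi/J)^{1/2}$. Define
$$
y^*=b[\rho\cot\vartheta_l],\qquad y'=b[\rho/\sin\vartheta_l],\qquad \hat y=y'-e/\sqrt K,
$$
$$
v=1+\langle y',y^*\rangle,\qquad v_k=\frac{(n+1)v}{k},\qquad t_k=\sqrt{v_k-v_{k+1}},
$$
$$
x^\circ=\sum_{k=1}^n\frac{v_k}{t_k}e_k+\sqrt K\,e+a\big[2/\rho+\rho\cot\vartheta_l\big],\qquad u^\circ=x^\circ-y^* .
$$

**The pieces.** Our functions will be built from the following affine functions of $u\in E$, which we call the *pieces of level $k$*:
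$$
\begin{aligned}
&v_k-t_k\langle e_k,u\rangle &&(1\le k\le n),\\
&v+\langle\Pi_k\hat y,u\rangle\quad\text{and}\quad\|y^*\|^2+\langle\Pi_ky^*,u\rangle &&(n<k\le K+1).
\end{aligned} \tag{17}
$$
The slope of a piece of level $k$ belongs to $V_k$.

**Lemma 2.** *For $K$ large enough, the following hold.*

*(i) We have $\max\{1,\|y^*\|^2\}\le v=O(1)$, and all slopes have norm $O(\sqrt K)$.*

*(ii) Every piece is non-positive at $u^\circ$.*

*(iii) Let $1\le k\le K$ and $u\in V_k$. If $k\le n$, assume also $\langle e_k,u\rangle\le t_k$. Then, at $u$, no piece of level larger than $k$ exceeds the largest piece of level $k$.*

*(iv) The norm $\|x^\circ\|$ is of order $K$, and*
$$
\|x^\circ\|^2\le\frac{n^2}{\sin\vartheta_-}+\frac{4J^2}{\chi'\varphi}+o(K^2),\qquad 
1-\tfrac12\|\hat y-y^*\|^2\ge\tan\frac{\vartheta_-}2+\frac\varphi2 .
$$

*Proof.* We have $\rho^2(1-\sigma)/(1+\sigma)=\varphi/J$. By (15), the scalar products below are thus Riemann sums. Uniformly in $l$, and up to errors $O(1/J)$,
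$$
\begin{aligned}
\langle y'_{>l},y^*\rangle&=\int_{\vartheta_l}^{\vartheta_+}\frac{\cos\vartheta}{\sin^2\vartheta}\,d\vartheta=\frac1{\sin\vartheta_l}-\frac1{\sin\vartheta_+},\\
\|y^*_{>l}\|^2&=\int_{\vartheta_l}^{\vartheta_+}\cot^2\vartheta\,d\vartheta\le\cot\vartheta_l-\cot\vartheta_+,\\
\|y'-y^*\|^2&=\int_{\vartheta_-}^{\vartheta_+}\tan^2\frac\vartheta2\,d\vartheta=2\tan\frac{\vartheta_+}2-2\tan\frac{\vartheta_-}2-\varphi .
\end{aligned} \tag{18}
$$
The coordinate of index $0$ contributes $O(1/J)$ to each full scalar product. The first integrand is larger than the second, which gives (i). We also get $v\le1/\sin\vartheta_-$ for large $K$.

For (ii), the pieces of level at most $n$ and those of level $K+1$ vanish at $u^\circ$. Since $\langle a_{ml}+b_{ml},u^\circ\rangle=2/\rho$, equation (16) shows that the two pieces of level $n+1+l$ take the values
$$
1+\langle y'_{>l},y^*\rangle-\frac1{\sin\vartheta_l}\qquad\text{and}\qquad\|y^*_{>l}\|^2-\cot\vartheta_l .
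$$
By (18), both are negative for large $K$, because $\vartheta_+<\pi/2$.

For (iii), suppose first that $k>n$. Then $\langle\Pi_jy,u\rangle=\langle\Pi_ky,u\rangle$ for all $j>k$ and all $y$, which proves the claim. If $k\le n$, the piece of level $k$ is at least $v_k-t_k^2=v_{k+1}$. Each later piece equals its constant term, which is at most $v_{k+1}$ by (i).

For (iv), we have $\sum_k v_k^2/t_k^2=(n+1)v\sum_{k\le n}(1+1/k)=vn^2+O(K\ln K)$. By (15), the last term of $x^\circ$ has squared norm $4J^2/(\chi'\varphi)+O(J)$. The last inequality follows from (18) and $\tan(\vartheta_+/2)<1$. ∎

### B. Communication over a true network

The next lemma gives each agent its own copy of $E$. Nearby copies are related by low powers of $\widehat W$, which will limit what agents can learn from each other, whatever they transmit.

**Lemma 3 (Realization).** *For every integer $T\ge1$ and every $\delta>0$, there exist a non-negative $W\in\mathcal W(\lambda)$, a Euclidean space $E'\supseteq E_0$ and linear isometries $U_i:E\to E'$, one per agent, with the following properties.*

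*(i) If $\operatorname{dist}(i,j)\le T$ in the graph of $W$, then $U_i^TU_j$ is a multiple of $\widehat W^{\,t}$ for some $t\le\operatorname{dist}(i,j)$.*

*(ii) For $x\in E_0$, we have $\|U_ix-x\|\le\delta\|x\|$, and $U_i^Tx$ is a multiple of $x$.*

*(iii) For $y\in E_\perp$, we have $\|\frac1N\sum_iU_iy\|\le\delta\|y\|$.*

*Proof.* Let $\epsilon=(\lambda-\lambda')/3$. We use the existence of expander families [21] in the following form, obtained by taking a fixed power of the normalized adjacency matrices. There is a $D$ such that, for arbitrarily large finite sets $\Gamma$, some non-negative symmetric doubly stochastic matrix $B$ on $\Gamma$ has at most $D$ nonzero entries per row and is within $\epsilon$, in operator norm, of the averaging matrix $B_0$.

*Generators.* Let $(\psi_a)_{a\le r}$ be an orthonormal eigenbasis of $\widehat W$ on $E_\perp$, with eigenvalues $\lambda_a$. Put $\ell=\lfloor|\Gamma|^{1/2}\rfloor$ and consider the group $\mathcal G=\{\pm1\}^{r\times\ell}$ under entrywise multiplication. For each $c\in\Gamma$, draw $\gamma^c\in\mathcal G$, with all entries independent and $\mathbb E\gamma^c_{aj}=\lambda_a$. Given $\delta'>0$, we require two properties.

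- (a) Every nontrivial character of $\mathcal G$ has average at most $\lambda'+\epsilon$ in absolute value over $(\gamma^c)_{c\in\Gamma}$.
- (b) For every $a$ and every $S\subseteq\Gamma$ with $|S|\le T$, we have $\big|\frac1\ell\sum_j\prod_{c\in S}\gamma^c_{aj}-\lambda_a^{|S|}\big|\le\delta'$.

The expectation of a nontrivial character is a nonempty product of eigenvalues $\lambda_a$. By Hoeffding's inequality, the probability that (a) or (b) fails is at most
$$
2^{r\ell+1}\exp(-|\Gamma|\epsilon^2/2)+2r(|\Gamma|+1)^T\exp(-\ell\delta'^2/2).
$$
This is less than $1$ for large $\Gamma$. We fix generators satisfying (a) and (b).

*Network.* The agents are the pairs $(g,c)\in\mathcal G\times\Gamma$. Let $P$ be the permutation matrix of the involution $(g,c)\mapsto(g\gamma^c,c)$, and set
$$
W=(I\otimes B)\,P\,(I\otimes B).
$$
This matrix is non-negative, symmetric and doubly stochastic, with at most $D^2$ nonzero entries per row. Replacing $B$ by $B_0$ changes it by at most $2\epsilon$ in norm. The resulting matrix has the character averages as its only nonzero eigenvalues. By (a), $W\in\mathcal W(\lambda)$.

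*Approximate copies.* For $i=(g,c)$, define an isometry $\tilde U_i:E\to E_0\oplus(E_\perp\otimes\mathbb R^\ell)$ as the identity on $E_0$ and by
$$
\tilde U_i\psi_a=\psi_a\otimes(g_{aj})_{j\le\ell}/\sqrt\ell .
$$
The average of these maps vanishes on $E_\perp$.

Along each edge, $g$ is multiplied by one generator, and repeated generators cancel. By (b), if $\operatorname{dist}(i,j)\le T$, then $\|\tilde U_i^T\tilde U_j-\widehat W^{\,t(i,j)}\|\le\delta'$ for some $t(i,j)=t(j,i)\le\operatorname{dist}(i,j)$.

*Exact copies.* Form the symmetric block matrix $\mathcal D$ whose blocks are $\widehat W^{\,t(i,j)}-\tilde U_i^T\tilde U_j$ for these pairs, and zero otherwise. Its diagonal blocks vanish, and its norm is at most $\mu=(D^2+1)^T\delta'$. Hence $\mathcal D+\mu I\succeq0$, and its blocks can be written as $Y_i^TY_j$, for linear maps $Y_i$ into a further Euclidean space. Set
$$
U_ix=(\tilde U_ix,\,Y_ix)/\sqrt{1+\mu}.
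$$
These maps are isometries and satisfy (i), and $U_i^Tx=x/\sqrt{1+\mu}$ on $E_0$. Since $D$ does not depend on $\delta'$, we can make $\mu$ as small as we wish. This gives (ii) and (iii). ∎

### C. Proof of the lower bounds in Theorem 1

For proximal methods we take $n=0$. Fix a large $K$. We will choose a small $\tau>0$, then a much smaller $\delta>0$, and finally a large dimension $d$.

*The instance.* Take the network of Lemma 3 with $T=mK$. Let $O:E'\to\mathbb R^d$ be a uniformly random linear isometry. Subtract $\tau k$ from each piece of level $k$, and let $h_k$ be the maximum of the modified pieces of level at most $k$. Let $\Lambda=O(\sqrt K)$ be one plus the largest norm of a slope. Define
$$
H_i^k(u)=\max\big\{h_k(U_i^TO^Tu),\ \Lambda(\|u\|-\|u^\circ\|)\big\},\qquad H_i=H_i^{K+1},
$$
$$
f_i(x)=\min_u\{H_i(u)+\tfrac12\|x-u\|^2\}.
$$
Each $f_i$ is convex, $1$-smooth and $\Lambda$-Lipschitz.

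By Lemma 2(ii), $H_i(OU_iu^\circ)\le0$. Since $x^\circ\in E_0$, Lemma 3(ii) then gives
$$
\min f\le f(Ox^\circ)\le\tfrac12\big(\|y^*\|+\delta\|x^\circ\|\big)^2. \tag{19}
$$
The radial term gives $f(x)\ge\Lambda(\|x\|-\|u^\circ\|)-\Lambda^2/2$. Every point with $f(x)\le v$ thus has norm at most
$$
R_K=\|u^\circ\|+\Lambda/2+v=(1+o(1))\|x^\circ\| .
$$
By (19) and Lemma 2(i), this applies to the minimizers of $f$ when $\delta$ is small.

*A truncated run.* The answer to a query at $x$ is determined by the query, the point $u=\operatorname{prox}_{\kappa H_i}(x)$ and the value $H_i(u)$, for a suitable $\kappa\ge1$. Gradient queries correspond to $\kappa=1$. Consider the run in which queries of iteration $k$ are answered using $H_i^k$ instead of $H_i$.

The function $H_i^k$ depends on $O$ only through its restriction to $U_iV_k$. By induction, the information of agent $i$ at the start of iteration $k$ depends on $O$ only through its restriction to
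$$
\mathcal K_{i,k}=\sum\big\{U_jV_l:\ l<k,\ \operatorname{dist}(i,j)\le m(k-l)\big\}.
$$
During iteration $k$, the same holds with $\mathcal K_{i,k}+U_iV_k$. By (14) and Lemma 3(i), $U_i^T$ maps this last space into $V_k$. If $k\le n$, it also maps $\mathcal K_{i,k}$ into $V_{k-1}$.

Suppose that a vector $x$ depends on $O$ only through its restriction to a fixed subspace $\mathcal K$. Conditionally on that restriction, $O$ is a uniformly random isometry from $\mathcal K^\perp$ into $(O\mathcal K)^\perp$. Markov's inequality gives
$$
\operatorname{dist}(O^Tx,\mathcal K)\le\delta\|x\| \tag{20}
$$
except with probability at most $\dim E'/(\delta^2(d-\dim E'))$.

The number of queries is bounded independently of $d$. For large $d$, with probability at least $1-\delta$, inequality (20) therefore holds for all query points, all points $u$ and the output of the truncated run, each with its own subspace. We work on this event.

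*The truncated run is the true run.* Since $H_i\ge H_i^k$, it suffices to show that $H_i(u)=H_i^k(u)$ at each point $u$ of iteration $k$. Outside a ball whose radius is independent of $\delta$ and $d$, the radial term exceeds all pieces, and equality holds. Inside this ball, (20) shows that $\xi=U_i^TO^Tu$ is within a constant times $\delta$ of $V_k$.

If $k\le n$, we also need a bound on $\langle e_k,\xi\rangle$. By the optimality condition defining $u$, either $u=0$ or $u=c(x-OU_ig)$. Here $0<c\le1$, and $g$ lies in the convex hull of $0$ and the slopes of level at most $k$. In the second case $\langle e_k,g\rangle\ge-t_k$ and $c\|x\|\le\|u\|+\Lambda$. Applying (20) to $x$ gives, in both cases,
$$
\langle e_k,\xi\rangle\le t_k+\delta(\|u\|+\Lambda).
$$

For every $k$, the point $\xi$ is thus within a constant times $\delta$ of a point where Lemma 2(iii) applies. The later pieces were lowered by at least $\tau$ more than those of level $k$. For $\delta$ small enough they are inactive at $\xi$, as required.

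*The error.* The output $\hat x$ depends on $O$ only through its restriction to $\sum_jU_jV_K$. This space is orthogonal to $e$ by Lemma 3(ii), so $|\langle Oe,\hat x\rangle|\le\delta\|\hat x\|$.

The piece of level $K+1$ with slope $\hat y$ gives
$$
f(\hat x)\ge v-\tfrac12\|\hat y\|^2-\tau(K+1)+\Big\langle O\,\frac1N\sum_iU_i\hat y,\ \hat x\Big\rangle .
$$
By Lemma 3, $\frac1N\sum_iU_i\hat y$ is within a constant times $\delta$ of $-e/\sqrt K$. If $\|\hat x\|\le R_K$, the last term therefore tends to $0$ with $\delta$. Otherwise $f(\hat x)>v$. In both cases, (19) shows that the error is at least
$$
v-\tfrac12\|\hat y\|^2-\tfrac12\|y^*\|^2=1-\tfrac12\|\hat y-y^*\|^2,
$$
up to terms that vanish with $\tau$ and $\delta$. Errors are non-negative, so by averaging, some fixed $O$ gives the same bound for the expected error.

*The constants.* We rescale the instance by the factor $R/R_K$. Its gradients then have norm $O(K^{-1/2})$, so the constraint involving $\zeta$ holds for large $K$.

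For gradient methods, take $n$ and $J$ asymptotically in the ratio of $\sin\vartheta_-$ to $\chi'\varphi/4$. We apply Lemma 2(iv), and then let $\lambda'\to\lambda$ and $\vartheta_+\to\pi/2$. For every $\vartheta=\vartheta_-\in(0,\pi/2)$, with $\varphi=\pi/2-\vartheta$, this gives
$$
\liminf_{K\to\infty}\frac{K^2\mathcal E_K}{R^2}\ge\Big(\tan\frac\vartheta2+\frac\varphi2\Big)\Big(\sin\vartheta+\frac{\chi\varphi}4\Big).
$$
The right side tends to $1$ as $\vartheta\to\pi/2$, and to $\pi^2\chi/32$ as $\vartheta\to0$.

For $2<\chi<4$, choose $\cos\vartheta=\chi/2-1$. Then $\sin\vartheta=\frac12\sqrt{\chi(4-\chi)}$ and $\tan(\vartheta/2)=\frac2\chi\sin\vartheta$. The right side becomes $\frac2\chi(\sin\vartheta+\chi\varphi/4)^2=C(\chi)$.

For proximal methods, $n=0$ gives the bound $(\tan\frac\vartheta2+\frac\varphi2)\frac{\chi\varphi}4$, which tends to $\pi^2\chi/32$ as $\vartheta\to0$. ∎

## V. Consequences

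All statements in this section concern the leading term of the worst-case error as $K\to\infty$.

*When the network costs nothing.* By (3), $C(\chi)=1$ exactly when $\chi\le2$, that is, when $T_m(1/\lambda)\ge3$. The smallest constant number of rounds per gradient that matches centralized OGM is therefore
$$
m=\Big\lceil\frac{\operatorname{arccosh}3}{\operatorname{arccosh}(1/\lambda)}\Big\rceil .
$$
One round suffices exactly when $\lambda\le1/3$. For the value $\lambda=0.92$ of the grid discussed in [1], one round gives $C\approx7.40$, and five rounds give $C=1$.

*When local computation helps.* The two limits in Theorem 1 coincide exactly when $\chi\ge4$. With one round per iteration and $\lambda\ge3/5$, a single gradient is thus as useful as any number of exact local proximal minimizations. For $\lambda<3/5$ these minimizations help, but they never divide the error by more than $32/\pi^2$.

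*Balancing gradients and communications.* Choose $m$ so that $\chi\to4$ as $\lambda\to1$. Compared with centralized OGM, the number of gradients needed for a given accuracy is multiplied by a factor tending to $\pi/\sqrt8\approx1.11$. Compared with the best proximal method with $m=1$, the number of rounds is multiplied by a factor tending to $\ln3\approx1.10$. In this limit, one method is within 12% of both optima.

*Local outputs.* By (11), $\|u^K_\perp\|$ stays bounded. After $t=O(\ln K)$ further rounds, the vectors $x=W^tu^K$ satisfy
$$
\frac1N\sum_if(x_i)\le f(\bar u^K)+\tfrac12\lambda^{2t}\|u^K_\perp\|^2=f(\bar u^K)+o(K^{-2}).
$$
Theorem 1 therefore also holds for the mean error of the agents' own outputs.

## VI. Conclusion

We have found the optimal leading constant for decentralized smooth convex optimization over a spectral class of fixed symmetric communication matrices, for both gradient and proximal methods. An explicit method attains it with one transmitted vector per round. Randomization, larger messages and knowledge of the matrix do not improve it.

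The result is asymptotic in $K$ for fixed $\lambda$, and the hard instances have a size and a dimension that grow with $K$. We have not determined the exact optimal error for finite $K$, for a prescribed graph, or for time-varying matrices.

## Appendix: Scaling

Let the functions $f_i$ be convex and $1$-smooth, and let $t>0$. The functions $Lt^2f_i(x/t)$ are convex and $L$-smooth. This change multiplies the norm of a minimizer by $t$, the local gradients by $Lt$, and the error by $Lt^2$. It maps each class of methods in Definition 1 onto itself. This justifies the normalization $L=1$ and the rescaling in Section IV-C. For general $L$, the method of Section III is applied to the functions $f_i/L$.
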